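# When Deletion Backfires: Influence Amplification in Data Value-Weighted Unlearning of Smooth, Strongly Convex Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Data Value-Weighted Unlearning (`DVWU`) uses a record's data value to decide how much of it to remove. This suggests a compromise between retraining and ignoring the request. We show that the updated model can instead depend on a deleted record far more strongly than the original model did, because that record helps determine which other records are unlearned.

We study smooth, strongly convex learning in fixed dimension, with i.i.d. data having a continuous, compactly supported density. Values are exact semivalues of the training objective evaluated on a validation sample. Under nondegeneracy conditions on the zero-value boundary, we determine the amplification factor and its leading matrix coefficient. When the request and the validation sample have size proportional to the training size $n$, a single deleted record's influence is multiplied by order $\sqrt n$ for leave-one-out and Banzhaf values, and by order $\log n$ for Shapley values. In the amplifying regime we also determine the order of the least Gaussian output noise that certifies the update on typical data. Valuing requests against the retained data restores $O(1/n)$ influence per deleted record.

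## 1. Introduction

Users who withdraw their data expect a trained model to depend on it less afterwards. Retraining removes the dependence, but it is expensive and can lower predictive performance. He, Yang and Chang [1] propose `DVWU` to reduce both costs. Their update fully unlearns requested records of negative value and unlearns only a fraction of each record of positive value.

All weights in a deletion round start in $[0,1]$, so one might expect each deleted record to keep at most its original influence. However, every value is computed from the whole training set. A record therefore also affects the update through the weights of other users.

**Motivation Example:** Consider mean estimation in dimension at least two, with training and validation samples of size $n$. The leave-one-out value of $x_i$ is

$$q_i=\frac{\langle \bar x_{\rm val}-\bar x,\;x_i-\bar x\rangle}{n-1}+\frac{\|x_i-\bar x\|^2}{2(n-1)^2}.$$

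Its sign is essentially decided by a hyperplane whose normal has length of order $n^{-1/2}$. Replacing one record moves $\bar x$ by order $1/n$, which tilts the hyperplane by order $n^{-1/2}$. Among $m$ requested records, about $m/\sqrt n$ should then change sides. Each change moves the output by order $1/n$, and the changes reinforce one another. For $m\gg\sqrt n$, their sum should exceed the record's original influence.

This heuristic leads to our research question:

*How strongly does a model depend on a deleted record after value-weighted unlearning, and how does the answer vary with the valuation method?*

In the setting of Section 3, and under the nondegeneracy condition of Section 4, the answer is governed by one explicit number $\rho_n$, listed in Table 1.

**Table 1.** Order of $\rho_n$ when the validation size is proportional to $n$.

| Data value | $\rho_n$ |
|---|---|
| Beta$(1,\beta)$ Shapley, $\beta<1$ | $1$ |
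| Shapley | $\log n$ |
| Beta$(1,\beta)$ Shapley, $\beta>1$ | $n^{\min(\beta-1,\,1/2)}$ |
| Banzhaf, leave-one-out | $\sqrt n$ |

Our contributions in this setting are as follows.

- We expand every semivalue, and its response to replacing records, with error bounds uniform over all semivalues (Theorem 1).
- We show that sign changes multiply a record's influence by order $m\rho_n/n$ whenever this quantity diverges (Theorem 2). This holds even when the record itself is unlearned with full weight.
- Over a fixed number of rounds of size $o(n)$, we show for leave-one-out, Banzhaf and Shapley values that this influence keeps growing after deletion if values are static. Recomputing them freezes it but does not remove it (Theorem 3).
- We show that certification on typical data then needs order $m\rho_n/n$ times the Gaussian noise needed for ignoring the request (Theorem 4). We also give a simple repair (Proposition 1).

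Section 2 reviews related work and Section 3 fixes the setting. Sections 4 and 5 state the results, Section 6 verifies the assumptions for two models, and Section 7 concludes. Proofs are in the Appendix.

## 2. Related Work

### 2.1 Machine Unlearning

Certified removal by a Newton step was developed in [2, 3]. For the weighted step, [1] gives a worst-case bound of order $m/n$ on the distance to retraining and calibrates noise to it. That bound does not describe the influence of an individual record, and [1] gives no lower bound.

The idea that one record can leak through decisions about others is not ours. Adaptively chosen requests can break unlearning guarantees [4]. Data filters create side channels [5], and curation admits membership inference attacks [6]. Upper bounds on the privacy cost of preprocessing appear in [7], and [8] studies exact unlearning when deletions change a curated set. Our results give matching upper and lower rates for a channel inside the unlearning update itself, on i.i.d. data with nonadaptive requests.

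### 2.2 Data Value Assessment

Semivalues [9] include leave-one-out, Data Shapley [10], Beta Shapley [11] and Data Banzhaf [12]. Released value scores can reveal membership [13]. Here only the model is released.

Kwon and Zou [11] analyze the variance of marginal contributions for coalition sizes $o(\sqrt n)$. Covert et al. [14] expand marginal contributions of M-estimators. Tamine et al. [15] find a Shapley leading term of order $\log n/n$, with error $O(1/n)$. That term vanishes when training and validation have the same population objective, so the sign of a value remains undetermined. Theorem 1 treats this case for all coalition sizes and resolves the much smaller effect of one record on another's value.

Our boundary term has a classical analogue in the dependence of trimmed least squares on its preliminary fit [16]. In the present problem its coefficient diverges.

## 3. Problem Setting

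### 3.1 Model and Data

A record is $z=(x,y)\in\mathbb R^r\times\mathcal Y$, with $\mathcal Y$ finite. For $w\in\mathbb R^d$, let $f(w,z)$ be the loss including any regularizer. Write $L(w;S)$ for its average over a sample $S$, and $w(S)$ for the minimizer.

The training set $D=(z_1,\dots,z_n)$ and the validation set $D_{\rm val}$, of size $N$, are independent i.i.d. samples from $P$. Let $w^\circ$ minimize $\mathbb Ef(w,Z)$, and put

$$g(z)=\nabla f(w^\circ,z),\qquad H=\mathbb E\nabla^2f(w^\circ,Z),\qquad h(z)=H^{-1}g(z).$$

**Assumption 1.** The function $f$ is $C^\infty$ in $(w,x)$ and $\lambda$-strongly convex in $w$. The law $P$ has a continuous, compactly supported density $p$. The law of $g(Z)$ gives no mass to any affine hyperplane.

Throughout, $f$ and $P$ are fixed and $n,N\to\infty$. Function norms are taken on a fixed set $\mathcal K$, a closed ball times $\mathcal Y$, whose interior contains the support of $p$.

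### 3.2 Data Values

Let $V=L(\cdot\,;D_{\rm val})$. The utility of a coalition is $u(S)=-V(w(S))$, with a fixed constant $u(\emptyset)=u_0$. For $|S|=k-1$, put $\mu_k(z;S)=u(S\cup\{z\})-u(S)$.

A semivalue is given by a probability vector $(\omega_1,\dots,\omega_n)$, which may depend on $n$. For $|S_0|=n-1$, define

$$q(z;S_0)=\sum_{k=1}^n\omega_k\binom{n-1}{k-1}^{-1}\sum_{S\subseteq S_0,\,|S|=k-1}\mu_k(z;S).$$

The value of record $i$ is $q_i=q(z_i;D_{-i})$. Set

$$A_n=\sum_k\frac{\omega_k}{k},\qquad B_n=\sum_k\frac{\omega_k}{k^2},\qquad \kappa_n=\frac{A_n}{B_n},\qquad b_n=\sqrt{\frac1n+\frac1N},$$

$$c_n=B_n+A_nb_n,\qquad \rho_n=\frac{A_n}{c_n}=\frac1{\kappa_n^{-1}+b_n}\le\sqrt n .$$

Leave-one-out has $\omega_n=1$ and $\kappa_n=n$. Banzhaf has binomial weights and $\kappa_n\sim n/2$. Shapley has $\omega_k=1/n$ and $\kappa_n\sim(6/\pi^2)\log n$. Beta$(1,\beta)$ Shapley has $\omega_k\asymp k^{\beta-1}n^{-\beta}$. These give Table 1.

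### 3.3 Weighted One-Step Newton Update

Let $M$ be a deterministic set of $m\ge1$ requested indices, with $\limsup m/n<1$. Let $q^+_{\min}$ be the smallest positive value in $D$, and let $\hat w=w(D)$. The update of [1] is

$$v_i=\mathbf 1\{q_i<0\}+\alpha\frac{q^+_{\min}}{q_i}\mathbf 1\{q_i>0\},\qquad w^u=\hat w+\frac{[\nabla^2L(\hat w;D\setminus M)]^{-1}}{n-m}\sum_{i\in M}v_i\nabla f(\hat w,z_i).\tag{1}$$

There $\alpha\in(0,1]$ is a constant. We also allow $\alpha=0$.

To measure influence, fix a set $J$ of $s$ indices, $1\le s\le m$. Form $D'$ by replacing $z_j$, $j\in J$, with fresh independent draws $z'_j$. Primes denote quantities computed from $D'$. Define

$$\mathcal R=\frac{\|w^u(D')-w^u(D)\|}{\|\hat w'-\hat w\|},\qquad \Delta=\sum_{j\in J}\big(g(z'_j)-g(z_j)\big).$$

For $J\subseteq M$, retraining would give $\mathcal R=0$ and ignoring the request would give $\mathcal R=1$. We write $X_n\asymp_p t_n$ when both $X_n/t_n$ and $t_n/X_n$ are $O_p(1)$.

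### 3.4 Certified Unlearning

**Definition 1.** Fix $\epsilon>0$ and $0<\delta<1/2$. A noise level $\sigma$ *certifies an output $W$ on typical data* if some randomized reference learner, given only $D\setminus M$ and $D_{\rm val}$, has the following property. With probability at least $2/3$ over the data, its output law $Q_0$ and the law $Q_1=\mathcal N(W,\sigma^2I)$ satisfy

$$Q_1(E)\le e^\epsilon Q_0(E)+\delta,\qquad Q_0(E)\le e^\epsilon Q_1(E)+\delta$$

for all measurable $E$.

The reference learner may depend on $P$. This requirement is weaker than the certification in [1–3], so a lower bound for it also applies to theirs.

## 4. Data Values Under Record Replacement

Put $\tilde q=q/c_n$. Let $\psi_k(z)=\mathbb E\mu_k(z;S)$, with expectation over an i.i.d. coalition and the validation sample. Write $\bar g_S$ for the average of $g$ over $S$, and set

$$\Psi_n=\frac1{c_n}\sum_k\omega_k\psi_k,\qquad \xi_n=\frac{\bar g_{\rm val}-\bar g_D}{b_n}.$$

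By the central limit theorem, $\xi_n$ converges in law to a nondegenerate Gaussian.

**Theorem 1.** *Under Assumption 1, the following hold with $C$ independent of $n$, $N$, $J$ and the semivalue.*

*(a) We have $\|\psi_k\|_{C^2}\le Ck^{-2}$ and*

$$\mathbb E\max_i\big\|\tilde q(\cdot\,;D_{-i})-\Psi_n-\rho_nb_n\langle\xi_n,h\rangle\big\|_{C^1}^2\le Cb_n.$$

*(b) Replacing one record of $S_0$ changes $\tilde q(\cdot\,;S_0)$ by at most $C\rho_n/n$ in $C^1$. The derivative of $\tilde q(z;S_0)$ with respect to a record of $S_0$ is also bounded by $C\rho_n/n$.*

*(c) We have*

$$\mathbb E\max_{i\notin J}\Big\|\tilde q(\cdot\,;D'_{-i})-\tilde q(\cdot\,;D_{-i})+\frac{\rho_n}{n}\langle\Delta,h\rangle\Big\|_{C^1}^2\le C\frac{\rho_n^2s}{n^2}\Big(\frac1{\kappa_n}+\frac1N\Big).$$

The weights in (1) jump at value zero. We therefore need a condition on the boundary between positive and negative values.

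**Assumption 2.** We have $\rho_nb_n\to\theta$ and $\Psi_n\to\Psi$ in $C^1$. Put $F_\xi=\Psi+\theta\langle\xi,h\rangle$. For almost every $\xi\in\mathbb R^d$, the gradient $\nabla_xF_\xi$ is nonzero at every zero of $F_\xi$ in the support of $p$, and

$$\Gamma_\xi=\int gg^\top d\nu_\xi\ne0 .$$

Here $\nu_\xi$ is surface measure on $\{F_\xi=0\}$ weighted by $p/\|\nabla_xF_\xi\|$. We set $\nu_\xi=0$ when the gradient condition fails.

By Theorem 1(a), the two limits always exist along a subsequence. For leave-one-out and Banzhaf they are $\theta=1$ and $\Psi=0$. For Shapley with $N\gg\log^2n$ they are $\theta=0$ and $\Psi=(6/\pi^2)\sum_k\psi_k$.

## 5. Influence Amplification in `DVWU`

### 5.1 A Single Deletion Round

Define

$$a_n=\frac{m\rho_n}{n-m}.$$

**Theorem 2.** *Suppose Assumptions 1 and 2 hold.*

*(a) We have $\|\hat w'-\hat w\|\asymp_p\sqrt s/n$ and*

$$\mathcal R=O_p\Big(1+a_n+\frac{\alpha m\log n}{n\sqrt s}\Big).$$

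*(b) If $a_n\to\infty$, $s=o(m)$ and $\alpha\log n=o(\rho_n\sqrt s)$, then*

$$w^u(D')-w^u(D)=-a_nH^{-1}\Gamma_{\xi_n}(\hat w'-\hat w)+o_p(a_n\sqrt s/n),\tag{2}$$

*and $\mathcal R\asymp_p a_n$.*

*(c) If $a_n\to\infty$, $s=o(m)$, $\log n=O(\rho_n\sqrt s)$, and $\Gamma_\xi$ has rank at least two for almost every $\xi$, then $\mathcal R\asymp_p a_n$ for every $\alpha\in[0,1]$.*

Take one deleted record and $m\asymp N\asymp n$. Part (b) gives $\mathcal R\asymp_p\sqrt n$ for leave-one-out and Banzhaf. Under its rank condition, part (c) gives $\mathcal R\asymp_p\log n$ for Shapley. For $\alpha=0$ and $s=o(m)$, the theorem gives an exact criterion: $\mathcal R\to\infty$ in probability if and only if $a_n\to\infty$.

**Remark 1.** Full weight does not protect a record. Let $J=\{j\}\subseteq M$. The triple $(\xi_n,z_j,z'_j)$ is asymptotically independent, and $F_\xi<0$ on a nonempty open subset of $\{p>0\}$. By Theorem 1(a), the event $v_j=v'_j=1$ has probability bounded away from zero. Theorem 2 therefore also holds conditionally on this event.

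### 5.2 Continuous Deletion

Let $M^1,\dots,M^T$ be disjoint deterministic requests of size $m$, and let $D^t$ be the data remaining after round $t$. Starting from $w^0=\hat w$, the update formula of [1] is

$$w^t=w^{t-1}+\frac{[\nabla^2L(w^{t-1};D^t)]^{-1}}{n-tm}\sum_{i\in M^t}v_i^t\nabla f(w^{t-1},z_i).$$

Static weights use the values in $D$, and dynamic weights use the values in $D^{t-1}$. Both use the original $q^+_{\min}$.

**Theorem 3.** *Use leave-one-out values, Banzhaf values, or Shapley values with $N\gg\log^2n$. Suppose the hypotheses of Theorem 2(b) hold, $T$ is fixed, $m=o(n)$ and $J\subseteq M^{t_0}$. Then for $1\le t\le T$,*

$$w^t(D')-w^t(D)=-\tau_t\,a_nH^{-1}\Gamma_{\xi_n}(\hat w'-\hat w)+o_p(a_n\sqrt s/n),$$

*where $\tau_t=t$ for static weights and $\tau_t=\min(t,t_0)$ for dynamic weights.*

### 5.3 Output Perturbation

**Theorem 4.** *Suppose Assumptions 1 and 2 hold and $a_n\to\infty$. For every $\alpha\in[0,1]$, the infimum of the noise levels that certify $w^u$ on typical data is*

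$$\Theta\big(a_n\sqrt m/n\big)=\Theta\big(\rho_nm^{3/2}/n^2\big).$$

*For the unchanged model $\hat w$, it is $\Theta(\sqrt m/n)$.*

This is consistent with the noise of order $m/n$ prescribed in [1]. For leave-one-out with $m\asymp N\asymp n$, it shows that this order is necessary even on typical data and with a freely chosen reference learner.

### 5.4 Valuation Against the Retained Data

The amplification disappears if requested records do not enter one another's values.

**Proposition 1.** *Under Assumption 1, replace the weights in (1) by $\mathbf 1\{q(z_i;D\setminus M)<0\}$, using a semivalue for $n-m+1$ players. On every dataset in $\mathcal K$, replacing one deleted record then changes the output by $O(1/n)$. For Shapley values with $N\gg\log^2n$, under Assumption 2, this output differs from $w^u$ by $o_p(m/n)$.*

For Shapley values, the repair thus preserves the update at its leading scale $m/n$.

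## 6. Case Study

The assumptions hold for logistic regression, one of the models in [1], and for mean estimation.

**Proposition 2.** *(a) Let $f(w,z)=\log(1+e^{-y\langle w,x\rangle})+\frac\lambda2\|w\|^2$, with $\lambda>0$ and $d\ge2$. Suppose $p$ is continuous and, for both labels $y=\pm1$, positive exactly on the open unit ball. Then Assumptions 1 and 2 hold for leave-one-out and Banzhaf values.*

*(b) Let $f(w,x)=\frac12\|w-x\|^2$, with $p$ continuous and compactly supported. Put $\varsigma=\mathbb E\|X-w^\circ\|^2$ and $R^2=\varsigma-\frac{12}{\pi^2}(u_0+\varsigma/2)$. Suppose $R^2>0$ and the sphere $\|x-w^\circ\|=R$ meets $\{p>0\}$. Then Assumptions 1 and 2 hold for Shapley values with $N\gg\log^2n$, and $\Gamma_\xi$ has rank $d$.*

## 7. Conclusion

Value weighting couples the deletions of different users. In the setting studied here, this coupling can multiply a deleted record's influence by a diverging factor, which also raises the noise needed for certification. Recomputing values between rounds leaves the accumulated influence in place, whereas valuing a request against the retained data avoids it in that round.

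The analysis has two main limitations. First, it is asymptotic, in fixed dimension, and concerns exact semivalues of a smooth utility. It does not cover accuracy-based utilities or the KNN-Shapley values also used in [1]. Second, validation uses the training objective, including its regularizer. This makes the validation gradient small, which drives the effect. Validation criteria with a different population minimizer need a separate analysis.

## Appendix A. Proofs

Constants may depend on $f$, $P$, $u_0$ and $\limsup m/n$. By strong convexity, the minimizer for any probability measure on $\mathcal K$ lies in a fixed ball, on which each derivative of $f$ is bounded.

We use three standard facts. The first two extend to Hilbert spaces coordinatewise.

- **Hoeffding [17].** A U-statistic of order $k$ on $n$ i.i.d. points has variance at most $k/n$ times the second moment of its kernel.
- **Efron–Stein [18].** If $D^{(j)}$ resamples only record $j$, then $\mathbb E\|X(D')-X(D)\|^2\le\sum_{j\in J}\mathbb E\|X(D^{(j)})-X(D)\|^2$.
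- **Smooth sums.** A sum of $s$ independent centered functions of $w$ with uniformly bounded derivatives is $O_p(\sqrt s)$ in $C^1$ on a ball. This follows by computing its second moment in a Sobolev norm.

### A.1 Proof of Theorem 1

Measure functions of $z$ in an $L^2$ Sobolev norm of integer order greater than $r/2+2$. This Hilbert norm dominates the $C^2$ norm. Define

$$e_S=\|\bar g_S\|+\|\nabla^2L(w^\circ;S)-H\|,\qquad e_V=e_{D_{\rm val}},\qquad e_\emptyset=0 .$$

These quantities are bounded. For a nonempty i.i.d. sample, $\mathbb Ee_S^4\le C|S|^{-2}$.

**Step 1: one coalition.** Let $|S|=k-1\ge1$, with empirical measure $Q_S$. Let $S'$ replace $\zeta\in S$ by $\zeta'\in\mathcal K$. For $0\le t\le1/k$ and $0\le\tau\le1/(k-1)$, let $w(t,\tau)$ be the minimizer for the probability measure

$$(1-t)\big[Q_S+\tau(\delta_{\zeta'}-\delta_\zeta)\big]+t\delta_z,$$

and put $\Lambda=V(w(t,\tau))$. The Hessian of this objective is at least $\lambda I$. Implicit differentiation therefore bounds each derivative of $w$ and $\Lambda$ in $(t,\tau,z,\zeta')$, uniformly in $S$ and $D_{\rm val}$.

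Strong convexity gives $\|w(S)-w^\circ\|\le e_S/\lambda$. Taylor expansion then gives $H(w(S)-w^\circ)=-\bar g_S+O(e_S^2)$. Hence, at $t=\tau=0$,

$$\partial_tw=-h(z)+O(e_S),\qquad \partial_\tau w=-h(\zeta')+h(\zeta)+O(e_S),$$

$$\nabla V=\bar g_{\rm val}-\bar g_S+O\big(e_S(e_S+e_V)\big),\qquad \nabla^2V=H+O(e_S+e_V).$$

Since $\mu_k(z;S)=\Lambda(0,0)-\Lambda(1/k,0)$,

$$\mu_k(\cdot\,;S)=\frac{\langle\bar g_{\rm val}-\bar g_S,h\rangle}{k}+O\Big(\frac{e_S(e_S+e_V)}k+\frac1{k^2}\Big).\tag{3}$$

Also $\partial_t\partial_\tau\Lambda=\partial_tw^\top\nabla^2V\,\partial_\tau w+\nabla V^\top\partial_t\partial_\tau w$, so

$$\begin{aligned}\mu_k(\cdot\,;S')-\mu_k(\cdot\,;S)&=-\int_0^{1/k}\!\!\int_0^{1/(k-1)}\partial_t\partial_\tau\Lambda\,d\tau\,dt\\&=-\frac{\langle g(\zeta')-g(\zeta),h\rangle+O(e_S+e_V+1/k)}{k(k-1)}.\end{aligned}\tag{4}$$

Differentiating the integral shows that the derivative in $\zeta'$ is $O(1/(k(k-1)))$.

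**Step 2: parts (b) and (c).** A given record of $S_0$ belongs to a fraction $(k-1)/(n-1)$ of its subsets of size $k-1$. Averaging (4) and its derivative, and summing with weights $\omega_k/c_n$, proves (b).

For (c), define

$$X(S_0)=\tilde q(\cdot\,;S_0)+\frac{\rho_n}n\sum_{\zeta\in S_0}\langle g(\zeta),h\rangle,$$

$$\bar e(D)=\frac1{A_n}\sum_k\frac{\omega_k}k\Big(\operatorname*{Avg}_{S\subseteq D,\,|S|=k-1}e_S+e_V+\frac1k\Big).$$

For $k\ge2$, at most two random swaps turn a uniform $(k-1)$-subset of $D$ into a uniform one that contains $j$ and omits $i$. Each swap changes $e_S$ by $O(1/k)$. By (4), any single replacement in any $D_{-i}$ therefore changes $X$ by at most $C\rho_n\bar e(D)/n$. The $1/k$ terms in $\bar e$ absorb the case $k=1$ and the difference between $1/n$ and $1/(n-1)$.

Cauchy–Schwarz gives $\sum_k\omega_kk^{-3/2}\le\sqrt{A_nB_n}$. Thus $\mathbb E\bar e(D)^2\le C(\kappa_n^{-1}+N^{-1})$, and Efron–Stein proves (c) for one fixed $i_0\notin J$. Every $D_{-i}$ differs from $D_{-i_0}$ by one replacement, and likewise for $D'$. Taking the maximum over $i\notin J$ costs at most $C\rho_n(\bar e(D)+\bar e(D'))/n$, which proves (c).

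**Step 3: part (a).** The contribution $\mu_k$ is affine in $V$. Averaging over validation data replaces $V$ by the population objective, for which (3) holds with $\bar g_{\rm val}=0$ and $e_V=0$. Taking the expectation over $S$ gives $\psi_k=O(k^{-2})$. The case $k=1$ is immediate.

For $k\ge2$, put

$$r_k=\mu_k-\psi_k-k^{-1}\langle\bar g_{\rm val}-\bar g_S,h\rangle .$$

This is centered, and (3) gives $\mathbb E\|r_k\|^2\le C(k^{-4}+k^{-3}/N)$. Let $R_k$ be its average over $S\subseteq D_{-n}$. By Hoeffding's bound, the expected variance of $R_k$ given $D_{\rm val}$ is at most

$$C\frac kn\big(k^{-4}+k^{-3}/N\big)\le Ck^{-3}b_n^2 .$$

Its conditional mean is an average of $N$ independent centered terms. Each is $O(k^{-3/2})$, by (3) with one validation point. Hence $\mathbb E\|R_k\|^2\le Ck^{-3}b_n^2$. The same bound holds for $R_1=\mu_1-\psi_1-\langle\bar g_{\rm val}-\bar g_{D_{-n}},h\rangle$, which is a sum of centered sample averages.

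It follows that $\sum_k\omega_kR_k$ has $L^2$ norm at most $Cb_n\sqrt{A_nB_n}$. Dividing by $c_n\ge2\sqrt{A_nB_nb_n}$ gives $C\sqrt{b_n}$. Replacing $\bar g_{D_{-n}}$ by $\bar g_D$, and taking the maximum over $i$ using (b), costs $C\rho_n/n\le Cb_n$. ∎

### A.2 Values Near Zero

The values are dependent, and we must count them in intervals far shorter than the error in Theorem 1(a). The next lemma does this. Assumptions 1 and 2 are in force through Section A.5.

**Lemma 1.** *Let $I$ be a nonempty deterministic index set and let $\varphi\in C(\mathcal K)$. Let $K_n$ be bounded probability densities on $\mathbb R$ whose supports shrink to $\{0\}$. Then*

$$\bar Y=\frac1{|I|}\sum_{i\in I}K_n(\tilde q_i)\varphi(z_i)=O_p(1).$$

*If $\int K_n^2=o(|I|)$, then $\bar Y-\nu_{\xi_n}(\varphi)\to0$ in probability.*

*Proof.* Let $\Xi$ be the set of $\xi$ satisfying the gradient condition in Assumption 2. It is open and has full measure.

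**Step 1: a deterministic fact.** Fix $\xi\in\Xi$ and $l\in\{1,2\}$. Suppose $\Phi_n:\mathcal K^l\to\mathbb R^l$ converges in $C^1$ to $\Phi=(F_\xi(z_1),\dots,F_\xi(z_l))$. We claim that, near $0$, the image of $\prod_{j\le l}\varphi(z_j)P(dz_j)$ under $\Phi_n$ has a density converging uniformly to a continuous function with value $\nu_\xi(\varphi)^l$ at $0$.

At each zero of $\Phi$ in the support, complete $\Phi$ by linear coordinates to a map with invertible derivative. On a small ball, this map and its counterparts for large $n$ are diffeomorphisms with uniformly Lipschitz inverses. Finitely many such balls cover the zeros, and $\|\Phi_n\|$ is bounded below on the rest of the support. A partition of unity and a change of variables prove the claim.

Taking $\Phi_n=F_{\xi^{(n)}}$ with $\xi^{(n)}\to\xi$ also shows that $\nu_\xi(\varphi)$ is continuous on $\Xi$.

**Step 2: a symmetric cutoff.** Fix a compact $\mathcal C\subset\Xi$. By Theorem 1(a),

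$$d_n=\max_i\|\tilde q(\cdot\,;D_{-i})-F_{\xi_n}\|_{C^1}\to0$$

in probability. Choose $\beta_n\to0$ with $d_n=o_p(\beta_n)$ and $\beta_n\sqrt n\to\infty$. Put

$$\chi=\Big(1-\frac{d_n+\operatorname{dist}(\xi_n,\mathcal C)}{\beta_n}\Big)_+ .$$

Enlarging $\mathcal C$ makes $\liminf\Pr(\chi\ge1/2)$ arbitrarily close to one. By Theorem 1(b), changing two records changes $d_n$ and $\xi_n$ by $O(n^{-1/2})$. It therefore changes $\chi$ by $o(1)$, uniformly.

**Step 3: two moments.** Condition on all data except $z_1,z_2$, and suppose $\chi$ is not identically zero in these two variables. Then there is $\xi_0\in\mathcal C$ with $\xi_n=\xi_0+o(1)$ for all $z_1,z_2$. Moreover, the map $(z_1,z_2)\mapsto(\tilde q_1,\tilde q_2)$ is within $o(1)$ of $(F_{\xi_0}(z_1),F_{\xi_0}(z_2))$ in $C^1$. Here Theorem 1(b) controls the cross derivatives.

Write $Y_i=K_n(\tilde q_i)\varphi(z_i)$ and $\nu_0=\nu_{\xi_0}(\varphi)$. Apply Step 1 to $\varphi$, $|\varphi|$ and $\varphi^2$. By compactness of $\mathcal C$, the following conditional estimates hold uniformly, for $i=1,2$:

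$$\mathbb EY_i=\nu_0+o(1),\qquad \mathbb EY_1Y_2=\nu_0^2+o(1),$$

$$\mathbb E(|Y_i|+|Y_1Y_2|)=O(1),\qquad \mathbb EY_i^2=O\Big(\int K_n^2\Big).$$

Both $\chi$ and $\nu=\nu_{\xi_n}(\varphi)$ are constant up to $o(1)$ under this conditioning. Consequently, unconditionally,

$$\mathbb E\big[\chi^2(Y_1-\nu)(Y_2-\nu)\big]=o(1).$$

Exchangeability now gives $\mathbb E[\chi|\bar Y|]=O(1)$ and

$$\mathbb E\big[\chi^2(\bar Y-\nu)^2\big]\le o(1)+\frac{C}{|I|}\int K_n^2 .$$

Both assertions follow. ∎

Taking $K_n$ uniform gives, for every positive sequence $t_n\to0$,

$$\#\{i\in I:|\tilde q_i|\le t_n\}=O_p(|I|t_n).\tag{5}$$

Continuity on $\Xi$ also shows that $\nu_{\xi_n}(1)$ and $\Gamma_{\xi_n}$ converge in law to limits that are almost surely nonzero.

### A.3 The Weighted Gradient

Write $\sum_{i\in M}v_i\nabla f(w,z_i)=G_-(w)+\alpha G_+(w)$, splitting by the sign of $q_i$. Put $\eta_n=\rho_n\sqrt s/n$ and $\gamma_\xi=\int g\,d\nu_\xi$.

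**Lemma 2.** *Let $w_n\to w^\circ$ in probability.*

*(a) The sum of $q^+_{\min}/q_i$ over $i\in M$ with $q_i>0$ is $O_p(m\log n/n)$. If $m\log n/n\to\infty$, then*

$$G_+(w_n)=\frac{m\log n}{n}\big(n\tilde q^+_{\min}\,\gamma_{\xi_n}+o_p(1)\big),\qquad n\tilde q^+_{\min}=O_p(1).$$

*(b) We have $(G'_--G_-)(w_n)=O_p(\sqrt s+m\eta_n)$. If $a_n\to\infty$ and $s=o(m)$, then*

$$(G'_--G_-)(w_n)=\frac{m\rho_n}{n}\Gamma_{\xi_n}H^{-1}\Delta+o_p(m\eta_n).$$

*Proof of (a).* Let $L_n\to\infty$ with $L_n=o(n)$. Apply Lemma 1 to all $n$ records, with $K_n$ uniform on $(0,L_n/n)$. This interval contains a normalized value with probability tending to one. As $L_n$ is arbitrary, $n\tilde q^+_{\min}=O_p(1)$.

Put $t_-=1/(n\log n)$ and $t_+=(\log n)^{-1/2}$. By (5), with probability tending to one no $\tilde q_i$ lies in $(0,t_-]$. Values of at least $t_+$ contribute at most $m\sqrt{\log n}$ to $\sum1/\tilde q_i$. For the rest, apply Lemma 1 with

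$$K_n(t)=\frac{\mathbf 1\{t_-<t<t_+\}}{t\log(t_+/t_-)}.$$

Here $\log(t_+/t_-)\sim\log n$ and $\int K_n^2=O(n/\log n)$. Thus the sum of $1/\tilde q_i$ over positive values in $M$ is $O_p(m\log n)$. If $m\log n/n\to\infty$, the corresponding sum of $g(z_i)/\tilde q_i$ is $m\log n\,(\gamma_{\xi_n}+o_p(1))$. Finally, $\nabla f(w_n,\cdot)\to g$ uniformly in probability. Multiplying by $\tilde q^+_{\min}$ proves (a).

*Proof of (b).* Along subsequences where $\eta_n$ is bounded below, the upper bound is trivial. We may therefore assume $\eta_n\to0$, which is automatic if $s=o(m)$.

**Replaced records.** Form $D''$ by another independent resampling of $J$. Fix $i_0\notin J$ and put $F''=\tilde q(\cdot\,;D''_{-i_0})$. By Theorem 1(b,c), uniformly over $j\in J$,

$$\tilde q_j=F''(z_j)+O_p(\eta_n),\qquad \tilde q'_j=F''(z'_j)+O_p(\eta_n).$$

By (5), substituting $F''$ changes only $O_p(s\eta_n)$ signs. After substitution, the contribution of $J\cap M$ is

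$$\sum_{j\in J\cap M}\Big(\mathbf 1\{F''(z'_j)<0\}\nabla f(w,z'_j)-\mathbf 1\{F''(z_j)<0\}\nabla f(w,z_j)\Big).$$

Given $D''$ and $D_{\rm val}$, its terms are independent, centered and smooth in $w$. The total contribution of replaced records is thus $O_p(\sqrt s+s\eta_n)$. This is $o_p(m\eta_n)$ when $a_n\to\infty$ and $s=o(m)$.

**Other records.** Let $I=M\setminus J$. By Theorem 1(c) and (5), only $O_p(m\eta_n)$ records of $I$ change sign. This proves the upper bound.

Now suppose $a_n\to\infty$ and $s=o(m)$. Then $\kappa_n\ge\rho_n\to\infty$, $m\eta_n\to\infty$ and $|I|\sim m$. Theorem 1(c) gives, uniformly over $I$,

$$\tilde q'_i=\tilde q_i-\eta_n\big(U_n(z_i)+o_p(1)\big),\qquad U_n=\langle\Delta/\sqrt s,h\rangle .$$

For continuous $U$ and continuous $\varphi\ge0$, define

$$Z_n(U)=\frac1{m\eta_n}\sum_{i\in I}\big(\mathbf 1\{\tilde q_i<\eta_nU(z_i)\}-\mathbf 1\{\tilde q_i<0\}\big)\varphi(z_i).$$

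For constant $U$, Lemma 1 with a uniform kernel gives $Z_n(U)-\nu_{\xi_n}(U\varphi)\to0$ in probability. Since $Z_n$ is monotone in $U$, a partition of unity and upper and lower constant approximations extend this to continuous $U$. A finite net and monotonicity make the convergence uniform over compact families of $U$.

The vector $\Delta/\sqrt s$ is tight. We may therefore sandwich the actual sign changes between $Z_n(U_n-\varepsilon)$ and $Z_n(U_n+\varepsilon)$, and then let $\varepsilon\to0$. Taking for $\varphi$ the positive and negative parts of the coordinates of $g$ gives

$$\sum_{i\in I}\big(\mathbf 1\{q'_i<0\}-\mathbf 1\{q_i<0\}\big)g(z_i)=m\eta_n\Big(\Gamma_{\xi_n}H^{-1}\frac{\Delta}{\sqrt s}+o_p(1)\Big).$$

Only $O_p(m\eta_n)$ terms are nonzero, so replacing $g$ by $\nabla f(w_n,\cdot)$ costs $o_p(m\eta_n)$. ∎

### A.4 Proof of Theorem 2

The bound for smooth sums gives $\nabla L(\hat w;D')=(\Delta+o_p(\sqrt s))/n$. Expanding the optimality condition for $\hat w'$ yields

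$$\hat w'-\hat w=-H^{-1}\Delta/n+o_p(\sqrt s/n).\tag{6}$$

Next, for unit vectors $e_n$ determined by $D$ and $D_{\rm val}$,

$$|\langle e_n,\Delta\rangle|\asymp_p\sqrt s.\tag{7}$$

The upper bound follows from $\mathbb E\|\Delta\|^2=O(s)$. For the lower bound, condition on $D$ and $D_{\rm val}$, and consider the laws of $s^{-1/2}\sum_{j\in J}\langle e,g(z'_j)\rangle$ over all $s$ and unit vectors $e$. Every sequence of these laws has a subsequence converging either to a nondegenerate Gaussian or to a scaled finite convolution of atomless laws. Each such limit is atomless. The mass of an interval therefore tends to zero with its length, uniformly over the family, which proves (7).

Equations (6) and (7) give $\|\hat w'-\hat w\|\asymp_p\sqrt s/n$.

The retained Hessians in the two runs converge to $H$ and differ by $O_p(\sqrt s/n)$. With the weights held fixed, the weighted gradient and its derivative in $w$ are $O(m)$. Subtracting the two instances of (1) thus gives

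$$w^u(D')-w^u(D)=\frac{H^{-1}+o_p(1)}{n-m}\big[G'_--G_-+\alpha(G'_+-G_+)\big](\hat w)+O_p(\sqrt s/n).\tag{8}$$

Lemma 2 now proves (a). Together with (6), it also proves (2).

Under the hypotheses of (b), every unit vector $e$ determined by $\xi_n$ satisfies

$$e^\top H\big(w^u(D')-w^u(D)\big)=\frac{a_n}{n}\langle H^{-1}\Gamma_{\xi_n}e,\Delta\rangle+o_p(a_n\sqrt s/n).\tag{9}$$

Choose a top eigenvector of $\Gamma_{\xi_n}$. Then $\|\Gamma_{\xi_n}e\|\asymp_p1$, and (7) gives the lower bound in (b).

For (c), passing to subsequences and using (b), we may assume $\rho_n\sqrt s\asymp\log n$. Then $m\log n/n\asymp m\eta_n\to\infty$. Also $\xi'_n-\xi_n=O_p(\sqrt{s/n})\to0$. By Lemma 2(a), both $G_+(\hat w)$ and $G'_+(\hat w)$ are $O_p(m\eta_n)$ and lie within $o_p(m\eta_n)$ of the span of $\gamma_{\xi_n}$. Hence (9) remains valid for $e\perp\gamma_{\xi_n}$.

The span of the top two eigenvectors of $\Gamma_{\xi_n}$ contains such a unit vector. For it, $\|\Gamma_{\xi_n}e\|$ is at least the second largest eigenvalue, which is $\asymp_p1$ by the rank condition. Now (7) gives the lower bound, and (a) gives the upper bound. ∎

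### A.5 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Each $D^{t-1}$ is an i.i.d. sample of size $n'\sim n$. For the three listed values, $c_{n'}\sim c_n$ and $\rho_{n'}\sim\rho_n$, and the limits $\theta,\Psi$ are unchanged. Its vector $\xi_{n'}$ differs from $\xi_n$ by $o_p(1)$, because $\bar g_{D^{t-1}}-\bar g_D=O_p(\sqrt m/n)=o_p(b_n)$.

Lemma 2 therefore applies in each round. Its bound on positive weights remains valid with the original normalizer, since it uses only $q^+_{\min}=O_p(c_n/n)$. The positive-weight terms are $O_p(\alpha m\log n/n)=o_p(m\eta_n)$. Each step is $O_p(m/n)$, so all iterates converge to $w^\circ$ in probability.

Let $E_t=w^t(D')-w^t(D)$. Subtracting the updates as in (8), the differences in the evaluation point and the Hessian contribute

$$O_p\Big(\frac mn\big(\|E_{t-1}\|+\sqrt s/n\big)\Big)$$

to $E_t-E_{t-1}$. By induction and $m=o(n)$, this is $o_p(a_n\sqrt s/n)$.

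If the valuation sample contains $J$, Lemma 2(b) and (6) add one copy of the leading term in (2). Otherwise both runs have the same values and requested records, so $G'_-=G_-$. The first case occurs in every static round, and in dynamic rounds exactly when $t\le t_0$. Sum over rounds and use $E_0=O_p(\sqrt s/n)$. ∎

*Proof of Theorem 4.* Since $a_n\to\infty$, we have $\rho_n\to\infty$ and $m\gg\sqrt n$.

For the lower bound, suppose $\sigma_n=o(a_n\sqrt m/n)$ certifies along a subsequence. Choose $J\subseteq M$ with $\sqrt m\le s=o(m)$ and $\sigma_n=o(a_n\sqrt s/n)$. By Theorem 2(b), $\|w^u(D')-w^u(D)\|/\sigma_n\to\infty$ in probability.

With probability at least $1/3$, both datasets satisfy the certificate. They share their retained records, and hence the reference law $Q_0$. The hyperplane bisecting the two outputs divides space into two halves, each having mass $o_p(1)$ under one of the two Gaussian laws. The certificate then gives $1\le2\delta+o_p(1)$, a contradiction.

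For the upper bound, take $J=M$ in Theorem 2(a). For some constant $L$ and all large $n$, the outputs are within $La_n\sqrt m/n$ with probability at least $2/3$. By Fubini's theorem, this remains true for some fixed choice of the replacement records.

Let the reference learner append those records to the retained set, apply (1), and add $\mathcal N(0,\sigma^2I)$. Two such Gaussians have total variation distance at most the distance between their means divided by $\sigma$. Thus $\sigma=La_n\sqrt m/(n\delta)$ certifies.

The same two arguments apply to $\hat w$, using $\|\hat w'-\hat w\|\asymp_p\sqrt s/n$. ∎

### A.6 Proofs of Propositions 1 and 2

*Proof of Proposition 1.* Replacing a deleted record leaves the retained set and all other weights unchanged. It changes one bounded summand in (1), and it moves $\hat w$ by $O(1/n)$ by strong convexity. With fixed weights, the update is uniformly Lipschitz in $\hat w$. This proves the first claim.

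For the second, Theorem 1(a) shows that both normalized value functions converge uniformly to $\Psi$ in probability. Assumption 2 implies $P(\Psi=0)=0$, so their signs disagree on $o_p(m)$ requested records. By Lemma 2(a), the weights of positive-value records in (1) also sum to $o_p(m)$. ∎

*Proof of Proposition 2(a).* Put $\tilde x=yx$, $t=\langle w^\circ,\tilde x\rangle$ and $\phi(t)=1/(1+e^t)$. Then $g=\lambda w^\circ-\phi(t)\tilde x$, whose Jacobian determinant in $\tilde x$ is

$$(-1)^d\phi(t)^{d-1}\,\frac{d}{dt}\big(t\phi(t)\big).$$

This vanishes only when $t$ equals the unique maximizer $t_*>0$ of $t\phi(t)$. Thus $g(Z)$ has a density, and Assumption 1 holds.

The identity $\mathbb Eg=0$ gives

$$\lambda\|w^\circ\|^2=\mathbb E[t\phi(t)]<t_*\phi(t_*).$$

At any zero of $g$ we have $t\phi(t)=\lambda\|w^\circ\|^2$, so the Jacobian is invertible there. Consequently $(\xi,x)\mapsto\langle\xi,h(x,y)\rangle$ has nonzero gradient whenever $\xi\ne0$. The parametric transversality theorem [19] states that if $0$ is a regular value of a smooth family, then it is a regular value for almost every parameter. This gives the gradient condition.

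The map $g$ has a zero inside the unit ball. If $w^\circ=0$, take $\tilde x=0$. Otherwise, the intermediate value theorem gives $t_0$ with $|t_0|<\|w^\circ\|$ and $t_0\phi(t_0)=\mathbb E[t\phi(t)]$. Take $\tilde x=t_0w^\circ/\|w^\circ\|^2$.

Near this zero, the image of $g$ covers a neighborhood of the origin. Since $d\ge2$, it contains a nonzero vector orthogonal to $H^{-1}\xi$. At the corresponding point, $F_\xi=0$, $p>0$ and $g\ne0$. Hence $\Gamma_\xi\ne0$.

*Proof of Proposition 2(b).* Here $g=w^\circ-x$, so Assumption 1 holds. Direct calculation gives

$$\psi_k(x)=\mathbb E\psi_k(X)+\frac{\varsigma-\|x-w^\circ\|^2}{2k^2}.$$

The expectations telescope to $-\varsigma/2-u_0$. Therefore $\Psi(x)=\frac12(R^2-\|x-w^\circ\|^2)$, whose gradient is nonzero on the stated sphere. The vectors $w^\circ-x$ over any nonempty relatively open part of that sphere span $\mathbb R^d$, so $\Gamma_\xi$ is positive definite. ∎
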